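# Compactness and Strong Convergence of Halpern's Iteration with Oscillating Weights in Uniformly Smooth Banach Spaces and Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

We study Halpern's iteration for a nonexpansive mapping with a fixed point in uniformly smooth Banach spaces and in Hadamard spaces. The weights tend to zero, have divergent sum, and satisfy a density condition which holds for every sequence comparable to $n^{-\theta}$, $0<\theta\le1$, however it oscillates. We prove that the iterates are then relatively compact. Within this class of weights, a given sequence works for all mappings if and only if it works for plane rotations, and a given mapping admits all sequences and anchors if and only if its almost periodic points are fixed. A two-dimensional CAT(0) cone shows that the density condition cannot be omitted in Hadamard spaces.

## 1. Introduction

We call a nonempty metric space $(X,d)$ *admissible* if it is

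- **(B)** a closed convex subset of a real uniformly smooth Banach space $E$, or
- **(H)** a Hadamard space, that is, a complete CAT(0) space.

The point of the segment from $x$ to $u$ at distance $s\,d(x,u)$ from $x$ is written $su\oplus(1-s)x$. A mapping $T:X\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$. Its fixed point set is $\operatorname{Fix}(T)$.

In 1967, Halpern [1] introduced in Hilbert spaces the iteration
$$x_1,u\in X,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Tx_n\quad(n\ge1).\tag{1}$$
We take the weights $\alpha_n$ in $[0,1)$. The usual assumptions are

- **(C1)** $\lim_{n\to\infty}\alpha_n=0$;
- **(C2)** $\sum_{n=1}^\infty\alpha_n=\infty$;
- **(C3)** $\lim_{n\to\infty}\alpha_n/\alpha_{n+1}=1$ or $\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty$.

The first two are needed if (1) is to find a fixed point of every nonexpansive mapping that has one [1]. Adding (C3) gives strong convergence. This is due to Wittmann [2], Shioji and Takahashi [3], and Xu [4] in Hilbert and Banach spaces, and to Saejung [5] in Hadamard spaces. The problem of closing the gap between the necessary and the sufficient conditions goes back to Reich; see Suzuki [6]. Weights adapted to the iterates are treated in [7].

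A second line of work removes (C3) by restricting the mapping. Chidume and Chidume [8] and Suzuki [9] did so for averaged mappings, and Saejung [10] for strongly nonexpansive ones. Saejung and Wongchan [11] extended this to a viscosity scheme for strongly quasi-nonexpansive sequences in Hilbert spaces.

These results raise two questions. Which weights work for every mapping? Which mappings tolerate irregular weights? We answer both, for admissible spaces, within the class of weights satisfying the following condition.

- **(C4)** There is $K$ such that, for every $M\in\mathbb N$, there is $N$ with
$$\sum_{k=m}^n\ \max_{0\le i\le M}\alpha_{k+i}\le K\Big(1+\sum_{k=m}^n\alpha_k\Big)\qquad(N\le m\le n).$$

This condition prevents the weights from concentrating on sparse sets of indices. It follows from (C3), and it survives multiplication by any sequence lying between two positive constants.

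Our main result is that (C1), (C2), and (C4) make $\{x_n\}$ relatively compact, with no compactness assumption on $X$ or $T$. The only remaining obstruction to convergence is resonance between the weights and an almost periodic motion of $T$. Section 5 shows that (C4) cannot be omitted in case (H).

For linear $T$, the iterates are weighted ergodic averages, and conclusions of this kind follow from the Jacobs–de Leeuw–Glicksberg splitting; see [12]. In its place we use a random sampling argument adapted from Maurey's empirical method [13]. In case (H), its one-step estimate resembles that in Sturm's law of large numbers [14]. Lemma 10 follows the idea of [3], and the almost periodicity of compact limit sets is classical [15].

## 2. Preliminaries

In an admissible space,
$$d\big(su\oplus(1-s)x,\ sv\oplus(1-s)y\big)\le s\,d(u,v)+(1-s)\,d(x,y).\tag{2}$$
In particular, closed balls are convex and admissible.

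**Lemma 1** (see [16] for (B) and [5] for (H)). *Let $X$ be admissible, $T:X\to X$ nonexpansive with a fixed point, and $u\in X$. For $t\in(0,1)$, let $p_t$ be the unique solution of $p_t=tu\oplus(1-t)Tp_t$. As $t\to0$, $p_t$ converges strongly to a point $Qu\in\operatorname{Fix}(T)$. The mapping $Q$ is the sunny nonexpansive retraction onto $\operatorname{Fix}(T)$ in case (B) and the metric projection in case (H).*

**Lemma 2** (see [17, 18]). *If $E$ is uniformly smooth and $\mu$ is a probability measure, then $L^2(\mu;E)$ is uniformly smooth. Consequently, every nonexpansive self-mapping of a nonempty bounded closed convex subset of $L^2(\mu;E)$ has a fixed point.*

The first assertion is the dual form of Day's theorem on uniform convexity. The next lemma is also standard; see [19] for rotations of compact groups.

**Lemma 3.**

*(i) Let $D$ be a totally bounded pseudometric on $\mathbb Z$ with $D(k+1,l+1)\le D(k,l)$. Then $D$ is translation invariant, and its completion $G$ is a compact abelian group. If $e\in G$ is the image of $1$, then $\{ke:k\ge0\}$ is dense, and $g\mapsto g+e$ is ergodic for Haar measure.*

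*(ii) Let $T$ be a nonexpansive mapping of a compact metric space $Y$ onto itself. Then $T$ is an isometry, and each set $\{k\ge0:d(T^kz,z)\le\varepsilon\}$, $\varepsilon>0$, has bounded gaps. The continuous functions $\varphi$ satisfying $\varphi\circ T=\lambda\varphi$ for some $|\lambda|=1$ span a dense subspace of $C(Y;\mathbb C)$.*

*Proof.* (i) Given $k,l$, and $\varepsilon>0$, two of the pairs $(k-i,l-i)$, $i\ge0$, are $\varepsilon$-close in both coordinates. Shifting forward gives $h\ge1$ with $D(k+h,k)\le\varepsilon$ and $D(l+h,l)\le\varepsilon$. Hence
$$D(k,l)\le D(k+h,l+h)+2\varepsilon\le D(k+1,l+1)+2\varepsilon,$$
which proves invariance. Also $(h-1)e$ is $\varepsilon$-close to $-e$, which gives density and therefore ergodicity.

(ii) Every point lies on a two-sided orbit, so the same argument shows that $T$ is an isometry. The uniform closure of its powers is then a compact abelian group. The other assertions follow from compactness of this group and the Peter–Weyl theorem. □

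The following inequality lets us treat both kinds of spaces together.

**Lemma 4.** *Let $X$ be admissible with diameter $0<\Delta<\infty$, and let $u\in X$. There are a bounded function $\Theta:X\times X\to\mathbb R$ with $\Theta(x,y)=-\Theta(y,x)$ and a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\lim_{s\to0}\omega(s)=0$ such that*
$$d(su\oplus(1-s)x,y)^2\le(1-s)d(x,y)^2+s\Theta(x,y)+s\omega(s),\tag{3}$$
$$|\Theta(x,y)-\Theta(x',y)|\le\omega(s)\quad\text{whenever }d(x,x')\le s\Delta.\tag{4}$$

*Proof.* In case (H), put $\Theta(x,y)=d(u,y)^2-d(u,x)^2$. The CAT(0) inequality
$$d(su\oplus(1-s)x,y)^2\le s\,d(u,y)^2+(1-s)d(x,y)^2-s(1-s)d(u,x)^2$$
gives (3) with $\omega(s)=s\Delta^2$.

In case (B), the normalized duality mapping $J$ is odd and uniformly continuous on bounded sets. Put $\Theta(x,y)=\langle2u-x-y,J(x-y)\rangle$. Apply $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$ with $a=x-y$ and $b=s(u-x)$. Since
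$$2\langle u-x,J(x-y)\rangle=\Theta(x,y)-\|x-y\|^2,$$
we obtain (3).

In both cases $\Theta$ is bounded and uniformly continuous, so (4) holds after enlarging $\omega$. □

## 3. Main Results

A point of $X$ is *almost periodic* for $T$ if it belongs to a compact set $Y$ with $TY=Y$. A complex number $\lambda$ with $|\lambda|=1$ is an *eigenvalue* of $T$ if some such $Y$ carries a nonzero continuous function $\varphi$ with $\varphi\circ T=\lambda\varphi$. The weights are *nonresonant at* $\lambda$ if
$$\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{k=m}^n\alpha_k\lambda^k\Big|:\ n\ge m,\ \sum_{k=m}^n\alpha_k\le1\Big\}=0.\tag{5}$$

*Remark 5.*

(1) Conditions (C1) and (C3) imply (C4) and nonresonance at every $\lambda\ne1$. Indeed, (C3) gives, for each $\varepsilon>0$ and all large $m$,
$$\sum_{k=m}^n|\alpha_{k+1}-\alpha_k|\le\varepsilon\Big(1+\sum_{k=m}^n\alpha_k\Big).$$
Summation by parts yields (5). Taking $\varepsilon=1/(M(M+1))$ and using
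$$\max_{0\le i\le M}\alpha_{k+i}\le\alpha_k+\sum_{0\le i<M}|\alpha_{k+i+1}-\alpha_{k+i}|$$
yields (C4) with $K=2$.

(2) If $\{\beta_n\}$ satisfies (C4) and $c\beta_n\le\alpha_n\le c'\beta_n$ with $c,c'>0$, then so does $\{\alpha_n\}$. This covers every sequence comparable to $n^{-\theta}$, $0<\theta\le1$.

Our main theorem is the following.

**Theorem 6.** *Let $X$ be admissible and let $T:X\to X$ be nonexpansive with a fixed point. Let $\{x_n\}$ be given by (1), with weights satisfying (C1) and (C2). Assume either that (C4) holds or that every orbit $\{T^ky:k\ge0\}$ is relatively compact. Then:*

*(i) $\{x_n\}$ is relatively compact, and its cluster points are almost periodic;*

*(ii) if the weights are nonresonant at every eigenvalue $\lambda\ne1$ of $T$, then $\{x_n\}$ converges strongly to $Qu$.*

We begin with a reduction. A closed ball centered at a fixed point and containing $u$ and $x_1$ is convex and $T$-invariant. It contains all the points $x_n$ and $p_t$. We may therefore assume that $X$ has diameter $0<\Delta<\infty$, and we fix $\Theta$ and $\omega$ from Lemma 4.

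Since $d(x_{k+1},Tx_k)\le\alpha_k\Delta$, we have
$$d(x_n,T^{n-m}y)\le d(x_m,y)+\Delta\sum_{k=m}^{n-1}\alpha_k\qquad(m\le n,\ y\in X).\tag{6}$$
For $\delta>0$ and large $n$, let $m(n,\delta)$ be the largest $m<n$ with $\sum_{k=m}^{n-1}\alpha_k\ge\delta$. By (C1) and (C2), $m(n,\delta)\to\infty$ and this sum tends to $\delta$.

The proof rests on four lemmas. The first bounds the number of well-separated points in a block of iterates, independently of the length of the block.

**Lemma 7.** *Assume (C4). For every $\varepsilon>0$ there is $P$ with the following property. For every $M$ and all sufficiently large $n$, at most $P$ of the points $x_n,\dots,x_{n+M}$ can have mutual distances at least $\varepsilon$.*

*Proof.* Choose $R>0$ and $\eta\in(0,1)$ with
$$e^{-R}\Delta^2+3\omega(\eta)\le\varepsilon^2/16.$$
Fix $M$, and put $m=m(n,R+1)$ and $b_k=\max_{0\le i\le M}\alpha_{k+i}$. For large $n$, we have $b_k\le\eta$ for all $k\ge m$, and
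$$\sum_{k=m}^{n-1}\alpha_{k+i}\ge R\quad(0\le i\le M),\qquad\sum_{k=m}^{n-1}b_k\le K(R+3).\tag{7}$$

Let $U_m,\dots,U_{n-1}$ be independent and uniformly distributed on $[0,1]$. For $0\le i\le M$, define $y^i_m=u$ and
$$y^i_{k+1}=\begin{cases}\eta u\oplus(1-\eta)Ty^i_k,&U_k<\alpha_{k+i}/\eta,\\ Ty^i_k,&\text{otherwise.}\end{cases}$$
The same random variables are used for all $i$.

Fix $i$ and $k$. Write $a=\alpha_{k+i}$, $x=Tx_{k+i}$, $x'=x_{k+i+1}$, and $y=Ty^i_k$, so that $x'=au\oplus(1-a)x$. Condition on $U_m,\dots,U_{k-1}$. Applying (3) twice, and then (4) and antisymmetry, we get
$$\begin{aligned}\mathbb E\big[d(y^i_{k+1},x')^2\mid U_m,\dots,U_{k-1}\big]&\le(1-a)d(y,x')^2+a\Theta(y,x')+a\omega(\eta)\\&\le(1-a)d(x,y)^2+a\big(\Theta(x,y)+\Theta(y,x')\big)+2a\omega(\eta)\\&\le(1-a)d(x_{k+i},y^i_k)^2+3a\omega(\eta).\end{aligned}$$
Iteration and (7) give $\mathbb E\,d(y^i_n,x_{n+i})^2\le\varepsilon^2/16$. Hence $d(y^i_n,x_{n+i})<\varepsilon/2$ with probability at least $3/4$.

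Let $S=\{k:m\le k<n,\ U_k<b_k/\eta\}$ and $L=4K(R+3)/\eta$. By (7) and Markov's inequality, $|S|\le L$ with probability at least $3/4$. The point $y^i_n$ is determined, by a rule independent of $i$, by the subset $\{k:U_k<\alpha_{k+i}/\eta\}$ of $S$. Thus there are at most $2^{|S|}$ distinct points among $y^0_n,\dots,y^M_n$.

Suppose that the points $x_{n+i}$, $i\in I$, have mutual distances at least $\varepsilon$. For each $i$, the two events above occur together with probability at least $1/2$. So there is an outcome for which $|S|\le L$ and $d(y^i_n,x_{n+i})<\varepsilon/2$ for at least half of the indices $i\in I$. The corresponding points $y^i_n$ are distinct. Therefore $|I|\le2^{L+1}$, and $L$ does not depend on $M$. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a sequence of indices $n_j\to\infty$, define the asymptotic radius
$$r(\{n_j\})=\inf_{y\in X}\lim_{\mathcal U}d(x_{n_j},y).\tag{8}$$

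**Lemma 8.** *The infimum in (8) is unchanged if $y$ is restricted to points with a relatively compact orbit.*

*Proof.* Only the case of (C4) needs proof. For $k,l\in\mathbb Z$, put
$$\psi_k(y)=\lim_{\mathcal U}d(x_{n_j+k},y),\qquad D(k,l)=\lim_{\mathcal U}d(x_{n_j+k},x_{n_j+l}).$$
By (C1), $D(k+1,l+1)\le D(k,l)$ and $\psi_{k+1}(Ty)\le\psi_k(y)$. By Lemma 7, $D$ is totally bounded. Let $G$ and $e$ be as in Lemma 3(i).

Since $|\psi_k-\psi_l|\le D(k,l)$, these functions extend to a family $\{\psi_g\}_{g\in G}$ of convex $1$-Lipschitzian functions with
$$|\psi_g(y)-\psi_h(y)|\le D(g,h),\qquad\psi_{g+e}(Ty)\le\psi_g(y).\tag{9}$$
The function $g\mapsto\inf\psi_g$ is continuous and does not increase under translation by $e$. Forward orbits in $G$ are dense, so it is constant. Its value is $r=r(\{n_j\})$.

*Case (H).* If $w$ is the midpoint of $y$ and $y'$, then
$$\psi_g(w)^2\le\tfrac12\psi_g(y)^2+\tfrac12\psi_g(y')^2-\tfrac14d(y,y')^2.$$
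Thus $\psi_g$ has a unique minimizer $z(g)$, and $\psi_g(y)^2\ge r^2+\frac12d(y,z(g))^2$. By (9), $z$ is continuous and $Tz(g)=z(g+e)$. The orbit of $z(0)$ therefore lies in the compact set $z(G)$.

*Case (B).* Give $G$ its Haar probability measure. For $\varepsilon>0$, let
$$\mathcal K=\Big\{z\in L^2(G;E):\ z(g)\in X\text{ a.e.},\ \int_G\psi_g(z(g))\,dg\le r+\varepsilon\Big\}.$$
This set is bounded, closed, and convex. It contains a simple function, obtained by choosing near-minimizers on the cells of a fine finite partition of $G$. By (9), the nonexpansive mapping $z\mapsto Tz(\,\cdot-e)$ leaves $\mathcal K$ invariant. Lemma 2 provides $z\in\mathcal K$ with $z(g+e)=Tz(g)$ almost everywhere.

Put $\sigma(h)=\|z(\,\cdot+h)-z\|_{L^2}$. This function is continuous on $G$ and vanishes at $0$. For each integer $k$, the function $g\mapsto\|z(g+ke)-z(g)\|$ does not increase under translation by $e$, almost everywhere. Translation preserves its integral, so it is invariant. By ergodicity it equals $\sigma(ke)$ almost everywhere.

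We can therefore choose $g$ with $\psi_g(z(g))\le r+\varepsilon$ and
$$\|T^kz(g)-T^lz(g)\|=\sigma((k-l)e)\qquad(k,l\ge0).$$
Since $G$ is compact, the orbit of $z(g)$ is totally bounded. Finally, choose $k\ge0$ with $D(g+ke,0)\le\varepsilon$. Then $T^kz(g)$ has a relatively compact orbit, and (9) gives $\psi_0(T^kz(g))\le r+2\varepsilon$. □

**Lemma 9.** *The sequence $\{x_n\}$ is relatively compact.*

*Proof.* Let $\rho$ be the supremum of $r(\{n_j\})$ over all sequences $n_j\to\infty$. A subsequence with mutual distances at least $\varepsilon$ has asymptotic radius at least $\varepsilon/2$. So it suffices to prove $\rho=0$.

Suppose that $\rho>0$. Choose, in this order, $s\in(0,1)$, $\delta>0$, and $\gamma>0$ with
$$\omega(s)\le\frac{\rho^2}4,\qquad\delta\Delta\le\frac{s\rho}{32},\qquad\gamma\le\frac{s\rho}{32},\qquad e^{-\delta}(\rho+\gamma)^2<(\rho-\gamma)^2.\tag{10}$$
Put $\kappa=\gamma+\delta\Delta\le s\rho/16$. Take $\{n_j\}$ with $r(\{n_j\})>\rho-\gamma$, and let $m_j=m(n_j,\delta)$.

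We first show that
$$r(\{k_j\})\ge\rho-\kappa\qquad\text{whenever }m_j\le k_j\le n_j.\tag{11}$$
If $w$ has a relatively compact orbit, then $T^{n_j-k_j}w$ converges along $\mathcal U$. So (6) gives
$$r(\{n_j\})\le\lim_{\mathcal U}d(x_{k_j},w)+\delta\Delta.$$
Taking the infimum over $w$ and using Lemma 8 proves (11).

By Lemma 8 again, there is $y$ with a relatively compact orbit such that $\lim_{\mathcal U}d(x_{m_j},y)<\rho+\gamma$. Put $y_{j,k}=T^{k-m_j}y$ for $m_j\le k\le n_j$. Choose $k_j$ in this range to maximize $\Theta(x_k,y_{j,k})$, and let
$$y'=\lim_{\mathcal U}y_{j,k_j},\qquad\tau=\lim_{\mathcal U}\Theta(x_{k_j},y_{j,k_j})=\lim_{\mathcal U}\Theta(x_{k_j},y').$$
By (6), $\lim_{\mathcal U}d(x_{k_j},y')\le\rho+\kappa$. Testing (11) at the point $su\oplus(1-s)y'$ and using (3), we obtain
$$(\rho-\kappa)^2\le(1-s)(\rho+\kappa)^2-s\tau+s\omega(s).$$
Hence $s\tau\le4\rho\kappa-s\rho^2+s\rho^2/4\le-s\rho^2/2$.

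It follows that, for all $j$ in some member of $\mathcal U$ and all $m_j\le k\le n_j$,
$$\Theta(x_k,y_{j,k})\le-\rho^2/4\qquad\text{and}\qquad2\omega(\alpha_k)\le\rho^2/4.$$
For these $j$ and $m_j\le k<n_j$, inequalities (3) and (4) give
$$\begin{aligned}d(x_{k+1},y_{j,k+1})^2&\le(1-\alpha_k)d(x_k,y_{j,k})^2+\alpha_k\big(\Theta(x_{k+1},y_{j,k+1})+2\omega(\alpha_k)\big)\\&\le(1-\alpha_k)d(x_k,y_{j,k})^2.\end{aligned}$$
Thus $d(x_{n_j},y_{j,n_j})^2\le e^{-\delta}d(x_{m_j},y)^2$. Since $y_{j,n_j}$ converges along $\mathcal U$, we conclude that
$$(\rho-\gamma)^2\le r(\{n_j\})^2\le e^{-\delta}(\rho+\gamma)^2.$$
This contradicts (10). □

**Lemma 10.** *Let $p=Qu$. For every $z\in X$,*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Theta(T^kz,p)\le0.$$

*Proof.* Applying (3) to $p_t=tu\oplus(1-t)Tp_t$, we have
$$d(p_t,T^kz)^2\le d(p_t,T^{k-1}z)^2-t\Theta(T^kz,Tp_t)+t\omega(t).$$
Summation gives
$$\frac1N\sum_{k=1}^N\Theta(T^kz,Tp_t)\le\omega(t)+\frac{\Delta^2}{tN}.$$
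Let $N\to\infty$ and then $t\to0$. Since $Tp_t\to p$, the result follows from (4). □

*Proof of Theorem 6.* By Lemma 9, the set $Y$ of cluster points of $\{x_n\}$ is nonempty and compact, and $d(x_n,Y)\to0$. Since $d(x_{n+1},Tx_n)\to0$, we have $TY=Y$. This proves (i).

For (ii), let $p=Qu$ and $\varepsilon>0$. By Lemma 3(ii), there are continuous functions $\varphi_0,\dots,\varphi_L$ on $Y$ with
$$\Big|\Theta(\,\cdot\,,p)-\sum_{l=0}^L\varphi_l\Big|\le\varepsilon,\qquad\varphi_0\circ T=\varphi_0,\qquad\varphi_l\circ T=\lambda_l\varphi_l\quad(l\ge1),$$
where each $\lambda_l\ne1$ is an eigenvalue of $T$. Averaging along orbits and using Lemma 10 shows that $\operatorname{Re}\varphi_0\le\varepsilon$. Consequently, for every $z\in Y$,
$$\sum_{k=m}^{n-1}\alpha_k\Theta(T^{k+1-m}z,p)\le2\varepsilon\sum_{k=m}^{n-1}\alpha_k+\sum_{l=1}^L\|\varphi_l\|_\infty\Big|\sum_{k=m}^{n-1}\alpha_k\lambda_l^k\Big|.\tag{12}$$

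Fix $\delta\in(0,1/2)$, take $m=m(n,\delta)$, and let $z\in Y$ be nearest to $x_m$. For large $n$ and $m\le k<n$, (6) yields
$$d(Tx_k,T^{k+1-m}z)\le2\delta\Delta,\qquad d(x_k,p)\ge d(x_n,p)-2\delta\Delta.\tag{13}$$
Moreover, (3) implies
$$d(x_n,p)^2-d(x_m,p)^2\le\sum_{k=m}^{n-1}\alpha_k\big(-d(x_k,p)^2+\Theta(Tx_k,p)+\omega(\alpha_k)\big).$$

Let $n\to\infty$ along a subsequence on which $d(x_n,p)$ tends to $a=\limsup_nd(x_n,p)$. The left side has nonnegative lower limit. By (4), (5), (12), and (13),
$$0\le\delta\big(-\max\{a-2\delta\Delta,0\}^2+\omega(2\delta)+2\varepsilon\big).$$
Dividing by $\delta$ and letting $\delta,\varepsilon\to0$ gives $a=0$. □

## 4. Deduced Results

### 4.1. Weights That Work for Every Mapping

By Remark 5, Theorem 6 contains the convergence theorems of [2–5] for iteration (1) in admissible spaces. It also gives an exact condition within the class (C4).

**Theorem 11.** *For weights satisfying (C1), (C2), and (C4), the following are equivalent.*

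*(a) The sequence (1) converges strongly to $Qu$ for every admissible $X$, every nonexpansive $T:X\to X$ with a fixed point, and all $u,x_1\in X$.*

*(b) The sequence (1) converges for every rotation $Tx=\lambda x$ of $\mathbb C$, with $u=1$ and $x_1=0$.*

*(c) The weights are nonresonant at every $\lambda\ne1$ with $|\lambda|=1$.*

*If (a) is restricted to spaces whose closed balls are compact, the equivalence holds without (C4).*

*Proof.* Theorem 6 gives (c)$\Rightarrow$(a) in both settings, and (a)$\Rightarrow$(b) is clear.

Assume (b) and let $\lambda\ne1$. By (C1), the limit of $\{x_n\}$ is a fixed point, so it is $0$. The sequence $y_n=\lambda^{-n}x_n$ satisfies
$$\alpha_n\lambda^{-n-1}=y_{n+1}-y_n+\alpha_ny_n.$$
Thus $\big|\sum_{k=m}^n\alpha_k\lambda^{-k}\big|\le3\sup_{k\ge m}|y_k|$ whenever $\sum_{k=m}^n\alpha_k\le1$. Complex conjugation gives (5). □

**Corollary 12.** *Let $\alpha_n=a_n/n<1$, where $0<\inf a_n\le\sup a_n<\infty$. Then statement (a) of Theorem 11 holds if and only if*
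$$\lim_{N\to\infty}\frac1N\sum_{k=1}^Na_k\lambda^k=0\qquad(|\lambda|=1,\ \lambda\ne1).\tag{14}$$

*Proof.* Conditions (C1), (C2), and (C4) hold by Remark 5. The ratio $n/m$ is bounded in (5), so summation by parts shows that (14) implies (5).

Conversely, for large $m$, the interval $[m,2m]$ splits into boundedly many intervals of total weight at most $1$. Hence (5) and summation by parts give $\sum_{k=m}^na_k\lambda^k=o(m)$, uniformly for $m\le n\le2m$. Summing over dyadic blocks gives (14). □

For example, by Weyl's equidistribution theorem,
$$\alpha_n=\frac{2+\cos(n^2)}{n+3}$$
satisfies statement (a), although it satisfies neither alternative in (C3). In contrast, $\alpha_n=(2+\cos n)/(n+3)$ fails for the rotation through one radian.

### 4.2. Mappings That Tolerate Irregular Weights

**Theorem 13.** *Let $X$ be admissible and let $T:X\to X$ be nonexpansive with a fixed point. The following are equivalent.*

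*(a) The sequence (1) converges strongly for all $u,x_1\in X$ and all weights satisfying (C1), (C2), and (C4).*

*(b) Every almost periodic point of $T$ is fixed.*

*In that case the limit is $Qu$.*

*Proof.* Under (b), the only eigenvalue of $T$ is $1$, and Theorem 6 applies.

Suppose that $z$ is almost periodic and $\varepsilon=d(z,Tz)/3>0$. By Lemma 3(ii), there is $\ell$ such that
$$S=\{n\ge1:d(T^{n+1}z,z)\le\varepsilon\}$$
meets every block of $\ell$ consecutive positive integers. Put $\alpha_n=1/(n+1)$ for $n\in S$ and $\alpha_n=0$ otherwise. Then
$$\sum_{k=m}^n\frac1{k+1}\le\ell\Big(1+\sum_{k=m}^n\alpha_k\Big),$$
so (C1), (C2), and (C4) hold.

Take $u=z$ and $x_1=Tz$. By (2) and induction, $d(x_n,T^nz)\le\varepsilon$ for all $n$. Since $d(T^{n+1}z,T^nz)=3\varepsilon$, we have $d(x_{n+1},x_n)\ge\varepsilon$. Thus (a) fails. □

*Remark 14.* By Lemma 3(ii), condition (b) holds in each of the following situations:

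- $d(T^{n+1}x,T^nx)\to0$ for every $x$;
- $X$ is of type (B) and every orbit converges weakly;
- there is $q\in\operatorname{Fix}(T)$ with $d(Tx,q)<d(x,q)$ for every $x\notin\operatorname{Fix}(T)$.

No uniformity in $x$ is required. For the smaller classes of averaged and strongly nonexpansive mappings, the results of [8–10] do not need (C4), so they are not contained in Theorem 13.

### 4.3. The Schemes of Moudafi and of Saejung and Wongchan

Suzuki's comparison argument [20] transfers Theorem 6 to Moudafi's viscosity method [21].

**Corollary 15.** *Assume the hypotheses of Theorem 6(ii). Let $h:X\to X$ be $c$-Lipschitzian with $c<1$, and define*
$$v_1\in X,\qquad v_{n+1}=\alpha_nh(v_n)\oplus(1-\alpha_n)Tv_n.$$
*Then $\{v_n\}$ converges strongly to the unique point $p$ with $p=Qh(p)$.*

*Proof.* The contraction $Qh$ has a unique fixed point $p$. Let $\{x_n\}$ be given by (1) with $u=h(p)$, so that $x_n\to p$. By (2),
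$$d(v_{n+1},x_{n+1})\le\big(1-(1-c)\alpha_n\big)d(v_n,x_n)+c\alpha_nd(x_n,p).$$
Condition (C2) now gives $d(v_n,x_n)\to0$. □

Let $X=E$, and let $f,g:E\to E$ have Lipschitz constants whose sum is less than $1$. The choice $h=f+g\circ T$ gives
$$v_{n+1}=\alpha_n\big(f(v_n)+g(Tv_n)\big)+(1-\alpha_n)Tv_n.$$
This is the scheme of [11] for a single nonexpansive mapping. Under the hypotheses of Theorem 6(ii), it converges to $p=Q(f+g)(p)$.

## 5. A Discussion on Condition (C4)

We show that, without (C4), neither nonresonance nor the absence of almost periodic motion ensures convergence in Hadamard spaces. Cones over graphs without short cycles are a known source of non-Hilbertian behavior; see [22]. We combine such a cone with a standard random choice of integers.

**Lemma 16.** *There are positive integers $n_1<n_2<\cdots$ such that*

*(i) $n_a+n_b=n_c+n_d$ implies $\{a,b\}=\{c,d\}$;*

*(ii) $N^{-1}\sum_{j=1}^N\lambda^{n_j}\to0$ for every $\lambda\ne1$ with $|\lambda|=1$.*

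*Proof.* Choose the $n_j$ independently and uniformly among the integers in $(j^6,(j+1)^6]$. There are at least $6j^5$ choices for $n_j$.

If (i) fails and $j$ is the largest index involved, then $n_j=n_c+n_d-n_b$ for some $b,c,d<j$. So (i) fails with probability at most $\sum_jj^3/(6j^5)<1$.

Put $Z_N(\lambda)=\sum_{j\le N}(\lambda^{n_j}-\mathbb E\lambda^{n_j})$. Hoeffding's inequality gives
$$\mathbb P\big(|Z_N(\lambda)|\ge N^{2/3}\big)\le4\exp(-c_0N^{1/3})$$
with an absolute constant $c_0>0$. On the unit circle, $Z_N$ has Lipschitz constant at most $2N(N+1)^6$. Apply the estimate at all roots of unity of order dividing $(N+1)^7$ and use the Borel–Cantelli lemma. Almost surely,
$$\sup_{|\lambda|=1}|Z_N(\lambda)|=o(N).$$
Also $|\mathbb E\lambda^{n_j}|\le1/(3j^5|1-\lambda|)$. Thus (ii) holds almost surely, and both properties hold with positive probability. □

**Theorem 17.** *There are a two-dimensional Hadamard space $X$, an isometry $T$ of $X$, points $u,x_1\in X$, and weights satisfying (C1) and (C2) such that:*

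*(i) the weights are nonresonant at every $\lambda\ne1$;*

*(ii) $T$ has exactly one almost periodic point, which is fixed;*

*(iii) the sequence (1) is not relatively compact.*

*Proof.* Take $\{n_j\}$ from Lemma 16. Put $\alpha_{n_j}=1/(j+1)$ and let all other weights be zero. Conditions (C1) and (C2) hold, and (i) follows from Lemma 16(ii) by summation by parts.

Let $\Gamma$ be the bipartite graph with vertices $A_i,B_i$ for $i\in\mathbb Z$, and edges $A_iB_{i+n_j+1}$ for all $i,j$. By Lemma 16(ii), the differences of the $n_j$ generate $\mathbb Z$, so $\Gamma$ is connected. By Lemma 16(i), it has no cycle with four edges.

Give every edge length $\pi/3$. Then $\Gamma$ is complete and has no cycle shorter than $2\pi$, so it is CAT(1). Let $X$ be its Euclidean cone, with apex $o$ and metric
$$d\big((r,\xi),(r',\xi')\big)^2=r^2+r'^2-2rr'\cos\min\{\pi,d_\Gamma(\xi,\xi')\}.$$
The Euclidean cone over a complete CAT(1) space is a Hadamard space [23, I.5.9 and II.3.14].

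The shift $A_i\mapsto A_{i+1}$, $B_i\mapsto B_{i+1}$ induces an isometry $T$ of $X$ fixing $o$. The translates of a point of $\Gamma$ are distinct vertices or corresponding interior points of distinct edges. Their mutual distances are therefore bounded away from zero. So $o$ is the only point with a relatively compact orbit, which proves (ii).

Let $u=(1,A_0)$, $z_n=(2,B_n)$, and $x_1=z_1$. Then $Tz_n=z_{n+1}$. Whenever $\alpha_n>0$, the vertices $A_0$ and $B_{n+1}$ are adjacent, and hence
$$d(u,z_{n+1})^2=1+4-4\cos(\pi/3)=3.$$
By (2) and induction, $d(x_n,z_n)\le\sqrt3$. It follows that
$$d(x_n,o)\ge2-\sqrt3\qquad(n\ge1).$$
If $\{x_n\}$ were relatively compact, its cluster set would be nonempty, compact, and $T$-invariant, and hence equal to $\{o\}$. This contradiction proves (iii). □

Thus (C4) cannot be deleted from Theorems 6, 11, and 13 for general Hadamard spaces. We do not determine here whether Theorem 11 holds without (C4) in all uniformly smooth Banach spaces.
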